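# A Short Proof of Exact Asymptotic Estimation for Perturbed LRE via Linearization of the Riccati Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glushchenko and Lastochkin proved that their estimation law with averaging asymptotically recovers the parameters of a perturbed linear regression equation (LRE). They assume that the scalar regressor is persistently exciting, the perturbation is bounded and meets an averaging condition, and the Riccati filter inside the law has a global solution that obeys a gain inequality. This note gives a shorter proof. One substitution turns the filter into a scalar linear equation, whose solution is eventually convex and strictly increasing. It therefore tends to infinity, and this is all that the theorem needs. No Lyapunov function, decay rate or upper bound of the regressor is used. If the filter starts from a nonnegative value, then global existence is automatic and the gain inequality can be dropped.

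## I. Preliminaries

One definition and a few conventions are required.

**Definition 1.** *A scalar signal $\Delta$ is persistently exciting ($\Delta\in\mathrm{PE}$) if there are $h>0$ and $\alpha>0$ with*

$$\int_t^{t+h}\Delta^2(s)\,ds\ge\alpha\qquad\forall t\ge t_0. \tag{1}$$

**Notation.** Time runs over $[t_0,\infty)$, where $t_0\ge0$. The adjugate and the trace of a matrix are written $\mathrm{adj}\{\cdot\}$ and $\mathrm{tr}(\cdot)$, and $\succeq$ is the positive semidefinite order. A term $o(1)$ tends to zero as $t\to\infty$. Solutions of differential equations are locally absolutely continuous, and relations that contain derivatives hold almost everywhere.

## II. Introduction

Consider the LRE

$$y(t)=\varphi^{\mathrm T}(t)\theta+w(t), \tag{2}$$

in which $y(t)\in\mathbb R$ and the bounded regressor $\varphi(t)\in\mathbb R^n$ are measured, $\theta\in\mathbb R^n$ is constant and unknown, and $w$ is a locally integrable perturbation.

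Dynamic regressor extension and mixing (DREM) [1] splits (2) into $n$ scalar problems. With Kreisselmeier's filters [2] and $l>0$, it computes

$$\begin{aligned}
\dot Y&=-lY+\varphi y, & Y(t_0)&=0, & \mathcal Y&=\mathrm{adj}\{\Phi\}Y,\\
\dot\Phi&=-l\Phi+\varphi\varphi^{\mathrm T}, & \Phi(t_0)&=0, & \Delta&=\det\Phi.
\end{aligned} \tag{3}$$

Then $\Delta(t_0)=0$ and, with $\mathcal W=\mathrm{adj}\{\Phi\}(Y-\Phi\theta)$,

$$\mathcal Y_i(t)=\Delta(t)\theta_i+\mathcal W_i(t),\qquad i=1,\dots,n. \tag{4}$$

The regressor $\Delta$ is nonnegative. If $\Delta\in\mathrm{PE}$, then there are $T>t_0$ and $\Delta_{\mathrm{LB}}$ such that

$$\Delta(t)\ge\Delta_{\mathrm{LB}}>0\qquad\forall t\ge T. \tag{5}$$

This known property [3] is also verified in the Appendix, so that no outside result on DREM is needed.

Glushchenko and Lastochkin [4] estimate $\theta_i$ by averaging $\hat\kappa\mathcal Y_i$ over time, where a Riccati filter makes $\hat\kappa$ track $\Delta^{-1}$. Related dynamic inverters were studied earlier by Getz and Marsden [5]. The proof of the main theorem of [4] consists of the following parts.

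- **P1.** An equation for $\tilde\kappa=\hat\kappa-\Delta^{-1}$ is derived.
- **P2.** A Lyapunov function and a gain inequality with a positive margin show that $\tilde\kappa$ decays exponentially, and hence is integrable.
- **P3.** The parametric error is written as a time average.
- **P4.** Two separate chains of integral estimates, both using an upper bound of $\Delta$, give boundedness and convergence.

Parts **P1** and **P2** reappear in [6], and the same gain inequality is assumed in [6], [7]. I know of no proof of the theorem other than that of [4].

The proof below keeps **P3**, which is due to [4]. It replaces **P1** and **P2** by an exact solution of the filter and a sign check, after which both conclusions are read from one formula and **P4** is not needed. Writing a Riccati solution as a ratio of solutions of linear equations is classical [8]. The observation made here is that, for this filter, the linear system reduces to one equation free of $\dot\Delta$, and the gain inequality makes its solution convex.

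## III. Problem Statement

Fix $i$ and let $\tilde\theta_i=\hat\theta_i-\theta_i$. The law of [4] is

$$\dot{\hat\theta}_i=-\frac{\hat\theta_i-\hat\kappa\mathcal Y_i}{F_i},\qquad F_i(t)=t+k_i,\qquad \hat\theta_i(t_0)=\hat\theta_{0i}, \tag{6}$$

$$\dot{\hat\kappa}=-\gamma\Delta(\Delta\hat\kappa-1)-\dot\Delta\hat\kappa^2,\qquad \hat\kappa(t_0)=\hat\kappa_0. \tag{7}$$

Here $k_i>0$ and $\gamma>0$, and the derivative of $\Delta$ is available from Jacobi's formula $\dot\Delta=\mathrm{tr}(\mathrm{adj}\{\Phi\}\dot\Phi)$. The conditions on the perturbation are that, for all $t\ge t_0$,

- **C1.** $|\mathcal W_i(t)|\le\mathcal W_{\max}$;
- **C2.** $\left|\int_{t_0}^t\Delta^{-1}(s)\mathcal W_i(s)\,ds\right|\le c_{\mathcal W}<\infty$.

The gain inequality is

$$\gamma\Delta^3+\Delta\dot\Delta\hat\kappa+\dot\Delta\ge\eta\Delta\qquad\forall t\ge T. \tag{8}$$

Since $T$ may be increased, the same $T$ is used in (5) and (8).

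Theorem 1 of [4] assumes $\Delta\in\mathrm{PE}$ and (8) with $\eta>0$. It asserts that **C1** implies $\tilde\theta_i\in L_\infty$ and

$$\limsup_{t\to\infty}|\tilde\theta_i(t)|\le\left(|\tilde\kappa(t_0)|+\Delta_{\mathrm{LB}}^{-1}\right)\mathcal W_{\max}+\Delta_{\mathrm{UB}}|\theta_i||\tilde\kappa(t_0)|, \tag{9}$$

where $\Delta_{\mathrm{UB}}$ is an upper bound of $\Delta$. It also asserts that **C1** and **C2** together imply

$$\lim_{t\to\infty}\tilde\theta_i(t)=0. \tag{10}$$

The aim is to prove both assertions, for all initial values, by a shorter argument.

**Remark 1.** *In [4], (9) is written with $\lim$, but the quantity estimated there is the upper limit. Also, $\tilde\kappa(t_0)$ is undefined, because $\Delta(t_0)=0$. The bound proved below implies (9) whatever value is given to this constant.*

**Remark 2.** *Inequality (8) presupposes that $\hat\kappa$ exists on $[t_0,\infty)$, and the proof in [4] takes the absence of finite escape as given. This hypothesis is written out below.*

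## IV. Main Result

The following statement contains Theorem 1 of [4]. It also admits $\eta=0$.

**Theorem 1.** *Let $\Delta\in\mathrm{PE}$ and $\hat\theta_{0i},\hat\kappa_0\in\mathbb R$. Suppose that the solution of (7) exists on $[t_0,\infty)$ and satisfies (8) with some $\eta\ge0$. Then:*

**S1)** *under* **C1**, *$\tilde\theta_i\in L_\infty$ and*

$$\limsup_{t\to\infty}|\tilde\theta_i(t)|\le\Delta_{\mathrm{LB}}^{-1}\mathcal W_{\max};$$

**S2)** *under* **C1** *and* **C2**, *the limit (10) holds.*

*The proof is given in the Appendix.*

The idea is that the filter performs a regularized division:

$$\hat\kappa=\frac{z}{1+\Delta z},\qquad\text{where}\quad \dot z=\gamma\Delta(1+\Delta z),\quad z(t_0)=\hat\kappa_0. \tag{11}$$

For $z\ne0$ this reads $\hat\kappa=1/(\Delta+z^{-1})$, so it is enough to know that $z\to\infty$. Up to a positive factor, the left-hand side of (8) is $\ddot z$, and a convex function with a positive slope tends to infinity.

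When $z$ starts from a nonnegative value, its growth is clear even without convexity.

**Theorem 2.** *Let $\Delta\in\mathrm{PE}$ and $\hat\kappa_0\ge0$. Then, for every $\gamma>0$, the solution of (6), (7) exists on $[t_0,\infty)$, and* **S1** *and* **S2** *hold without assumption (8).*

*The proof is given in the Appendix.*

**Remark 3.** *The rate $\tilde\theta_i=O(1/t)$ under* **C1** *and* **C2**, *which is implicit in the estimates of [4], remains true in both theorems. Once $t\ge T$ and $z>0$, one has $\dot z\ge\gamma\Delta_{\mathrm{LB}}^2z$. Hence $(1+\Delta z)^{-1}$ is integrable, and (A3) shows that $F_i\tilde\theta_i$ is bounded.*

Thus, under persistent excitation, the choice $\hat\kappa_0=0$ leaves no inequality on the gain to be checked.

## V. Examples

Two analytic examples show the role of (8). In both, $n=1$, $l=1$ and $t_0=0$, so that $\dot\Delta=-\Delta+\varphi^2$. Neither is used in the proofs.

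### A. Estimation when the gain inequality is violated

Take $\varphi=\sin t$, $\hat\kappa_0=0$ and $0<\gamma\le1$. For $t\ge\pi$ one has $\frac{\pi}{2}e^{-\pi}\le\Delta<1$, so $\Delta\in\mathrm{PE}$. By (11), $\hat\kappa\ge0$. At $t=\pi,2\pi,\dots$ one has $\dot\Delta=-\Delta$, and the left-hand side of (8) equals

$$\Delta\left(\gamma\Delta^2-\Delta\hat\kappa-1\right)<0.$$

So (8) fails for every $T$ and every $\eta\ge0$, while Theorem 2 applies.

### B. Divergence from a negative initial value

Take $\varphi=1$, $w=0$ and $\theta=1$. Then $\Delta=1-e^{-t}\in\mathrm{PE}$, and **C1** and **C2** hold. The function

$$z(t)=-\gamma\int_t^\infty\Delta(s)\exp\left(-\gamma\int_t^s\Delta^2(\tau)\,d\tau\right)ds$$

solves the linear equation in (11). The number $-z(t)$ is the mean of $\Delta^{-1}$ over $(t,\infty)$ with respect to the probability density $\gamma\Delta^2(s)\exp(-\gamma\int_t^s\Delta^2)$. For $t>0$ this gives $1<-z<\Delta^{-1}$, that is, $0<1+\Delta z<e^{-t}$.

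For $\hat\kappa_0=z(0)<0$, formula (11) therefore defines a global solution of (7). However, (A3) gives $\frac{d}{dt}(F_1\tilde\theta_1)<-e^t$, and so $\tilde\theta_1\to-\infty$. Hence (8) cannot simply be deleted from Theorem 1.

## VI. Conclusion

The main theorem of [4] was derived from one substitution, the sign of a second derivative and one integration. Under persistent excitation and **C1**–**C2**, the same substitution showed that the law converges for every positive gain when the filter starts from a nonnegative value.

## Appendix

*Proof of Theorem 1.*

*1) Substitution.* Let $z$ solve the differential equation in (11). It is linear, so $z$ exists on $[t_0,\infty)$. With $p=1+\Delta z$,

$$\dot z=\gamma\Delta p,\qquad \dot p=\dot\Delta z+\gamma\Delta^2p,\qquad p(t_0)=1. \tag{A1}$$

As long as $p>0$, the quotient rule gives

$$\frac{d}{dt}\,\frac zp=\gamma\Delta-\gamma\Delta^2\,\frac zp-\dot\Delta\left(\frac zp\right)^2 .$$

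This is (7) with the same initial value, so $z=\hat\kappa p$ by uniqueness. At a first zero of $p$, continuity would give $z=0$ and then $p=1+\Delta z=1$, a contradiction. Thus $p>0$ and $z=\hat\kappa p$ on $[t_0,\infty)$.

*2) Convexity.* By (A1) and (8), on $[T,\infty)$,

$$\ddot z=\gamma\left(\dot\Delta p+\Delta\dot p\right)=\gamma p\left(\gamma\Delta^3+\Delta\dot\Delta\hat\kappa+\dot\Delta\right)\ge0. \tag{A2}$$

Since $\dot z(T)=\gamma\Delta(T)p(T)>0$, it follows that $z\to\infty$. By (5), $p\to\infty$ as well.

*3) Averaging.* For $t\ge T$ put $v=\mathcal W_i/\Delta$. By **C1** and (5), $|v|\le\Delta_{\mathrm{LB}}^{-1}\mathcal W_{\max}$. Since $\mathcal Y_i=\Delta(\theta_i+v)$ and $\Delta\hat\kappa=1-1/p$, equation (6) gives

$$\frac{d}{dt}\left(F_i\tilde\theta_i\right)=\hat\kappa\mathcal Y_i-\theta_i=v-\frac{\theta_i+v}{p}. \tag{A3}$$

The last fraction tends to zero, and so does its time average. Therefore

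$$\tilde\theta_i(t)=\frac1{t+k_i}\int_T^tv(s)\,ds+o(1). \tag{A4}$$

**S1)** The first term of (A4) is at most $\Delta_{\mathrm{LB}}^{-1}\mathcal W_{\max}$ in modulus, which gives the stated bound. As (6) is linear, $\tilde\theta_i$ is continuous on all of $[t_0,\infty)$, and hence bounded.

**S2)** Under **C2**, the integral in (A4) is at most $2c_{\mathcal W}$ in modulus, which gives (10). ∎

*Proof of Theorem 2.* The equation $\dot z=\gamma\Delta^2z+\gamma\Delta$ has a nonnegative input and a nonnegative initial value. Hence $z\ge0$ and $p\ge1$, and the quotient rule of step 1 shows that $z/p$ solves (7) on $[t_0,\infty)$. For $t\ge T$ one has $\dot z\ge\gamma\Delta_{\mathrm{LB}}$, so $p\to\infty$. Step 3 applies unchanged. ∎

*Verification of (5).* For $t_0\le s\le t$, (3) gives $\Phi(t)\succeq e^{-l(t-s)}\Phi(s)\succeq0$, and so $\Delta(t)\ge e^{-nl(t-s)}\Delta(s)\ge0$. By (1), each interval $[t-h,t]$ with $t\ge t_0+h$ contains a point $s$ with $\Delta(s)\ge\sqrt{\alpha/h}$. Thus $\Delta(t)\ge e^{-nlh}\sqrt{\alpha/h}$ for all $t\ge t_0+h$. ∎
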